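# Internalization at Stationary Points of Deep Noisy Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsilivis et al. (2026) observed that a network trained on a single mixture of partially hinted inputs can learn to answer without hints. We prove a version of this phenomenon for every Boolean circuit. The model is a target-independent tanh residual network of polynomial width and depth, with a frozen sparse random embedding, Gaussian noise and weight decay. Only the final label is supervised.

Suppose that every stage of the computation has inverse-polynomial weight in the mixture. With high probability over the embedding, *every* approximate stationary point of the population objective with bounded objective value has nearly the same loss at all stages. Its error without hints therefore nearly equals its training loss. If most of the weight is on the last stage, SGD with a likelihood-ratio gradient estimator learns the circuit in polynomial time, training all blocks jointly.

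The theorem also covers reversible circuits when an example shows only the current state. For uniformly random circuit inputs, the training inputs then have a target-independent distribution, and no example shows a gate's inputs together with its output.

## 1 Introduction

Consider a workbook in which every solution breaks off at a random line, and the student must supply the final answer. On most pages the solution is complete, so the answer can be copied. On a few, nothing is given beyond the question. The pages are shuffled, and intermediate work is never graded. A student who does better on pages with one more line has a simple way to improve: work out that line first, then proceed as before. A student who has no such improvement left should do equally well on every page, including those with no solution at all.

Neural networks can behave in a similar way. Deng et al. (2024) trained transformers to *internalize* a chain of thought (CoT) by gradually removing its tokens. Tsilivis et al. (2026) formalized internalization and proposed a feed-forward version. Intermediate values are appended to the input as hints, only the final label is supervised, and the hints are withdrawn from right to left. In their parity experiments, one mixture over all hint lengths could replace the curriculum. They noted that the setup makes sense for any circuit, and connected it to a conjecture of Medvedev et al. (2026) that single distributions can replace curricula.

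The training guarantees for internalization that we know of concern parity (Tsilivis et al., 2026; Huang et al., 2026a). They use an ordered curriculum, an activation designed for parity, and rounding of the weights. A general explanation must handle a deep nonconvex model in which no layer is assigned to any gate. It must also explain why training does not stop once the model can copy the last hint. We ask:

> *For which computations does training on a mixture of stages force internalization, and does the answer depend on the path taken by the optimizer?*

**Our contribution.** Section 2 defines the computations we study. Section 3 gives the main results, and Section 4 relates them to curricula and Positive Distribution Shift. All results concern one family of deep noisy residual networks with a frozen embedding and weight decay. They hold with high probability over the embedding.

- **Hints give no advantage at stationary points** (Theorem 1). If all stages have inverse-polynomial weight, every approximate stationary point with bounded objective value has nearly equal losses at all stages. The circuit, input distribution and labels are arbitrary.
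- **A single mixture internalizes every circuit in polynomial time** (Theorem 2). The mixture puts most of its weight on the last stage. All blocks are trained together with one step size, using likelihood-ratio gradient estimates.
- **Curricula with overlapping stages also succeed** (Corollary 1), provided each phase descends to an approximate stationary point.
- **Individual steps need never be demonstrated** (Corollary 2). Every reversible circuit is learned under the uniform distribution from uniformly random strings labeled by its suffixes.

The networks have large polynomial depth. Our results concern learning, and do not produce a network faster than the circuit itself.

## 2 Internalization from a Mixture of Stages

We represent a computation as a sequence of strings in $\{-1,0,1\}^n$, where $0$ is a blank and $n\ge6$. Call a string $q$ a *blend* of $\pi$ and $\pi'$ if $q_j\in\{\pi_j,\pi'_j\}$ for every $j$.

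**Definition 1 (Local computation).** A local computation is a distribution over *runs* $(p^0,\dots,p^s,y)$, with $p^t\in\{-1,0,1\}^n$ and $y\in\{\pm1\}$. For each $t\in[s]$ there must be a fixed set $I=I_t$ of six cells with the following properties. We call $(p^{t-1}_I,p^t_I)$ the run's *move* at step $t$.

1. **Locality.** The strings $p^{t-1}$ and $p^t$ are distinct, agree outside $I$, and differ by at most one in each cell.
2. **Recognizability.** Let $(\pi,\pi')$ be a possible move at step $t$. If $p^r_I$ is a blend of $\pi$ and $\pi'$ in some run, then $r\in\{t-1,t\}$ and that run's move at step $t$ is $(\pi,\pi')$.

If a smaller set $I$ has these properties, adding arbitrary cells to it preserves them.

**Example 1 (Hints from a circuit).** Let $(x,y)$ have any distribution on $\{\pm1\}^d\times\{\pm1\}$. Let $z_1,\dots,z_s$ be the gate values of a circuit of fan-in two, in topological order, with output $z_s$. Set $n=d+s$ and
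$$p^t=(x,z_1,\dots,z_t,0,\dots,0).$$
These are the hinted inputs of Tsilivis et al. (2026, Section 5), with bits written as signs and the output gate included among the hints.

To check Definition 1, let $I$ contain the two inputs of gate $t$ and those of the cells $d+t-1,d+t,d+t+1$ that exist. A blend is nonblank at $d+t-1$ and blank at $d+t+1$ if that cell exists. This forces $r\in\{t-1,t\}$. The gate's inputs then determine the move.

**Example 2 (States of a reversible circuit).** Let $d\ge3$ and $(v_1,\dots,v_d)=x$. For $t\in[s]$, set
$$v_{t+d}=v_t\,g_t(v_{i_t},v_{j_t}),\qquad t<i_t,j_t<t+d,$$
where $g_t:\{\pm1\}^2\to\{\pm1\}$ is arbitrary. Let $n=d+s$, and let $p^t$ show $v_{t+1},\dots,v_{t+d}$ in their own cells, with all other cells blank.

Identify cell $i$ with wire $i\bmod d$. Each step multiplies one wire by a function of two others, and $g_t\equiv1$ leaves it unchanged. Thus any circuit of $m$ Toffoli, CNOT and NOT gates on $d$ wires is obtained with $s=dm$.

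Take $I=\{t,t+1,i_t,j_t,t+d-1,t+d\}$. A blend is nonblank at both $t+1$ and $t+d-1$, which forces $r\in\{t-1,t\}$. It then agrees with the move on $v_{i_t}$, $v_{j_t}$ and one of $v_t,v_{t+d}$. The recurrence determines the other.

**Learning from a mixture.** Fix probabilities $w_0,\dots,w_s$. A training example is a pair $(p^r,y)$, where the run is fresh and $r$ is drawn independently with probability $w_r$. The learner never sees two stages of the same run. At test time it must predict $y$ from $p^0$.

## 3 Provable Internalization of Circuits in Deep Residual Networks

**Architecture.** Let $\sigma=\tanh$, applied coordinatewise. The network has width $N$ and depth $L$, and we write $\tau=1/L$. On input $p$ it computes
$$
\begin{aligned}
u&=Ap+\zeta,\qquad h_0=Vu+b+\gamma\xi_0,\\
h_\ell&=h_{\ell-1}+\tau W_\ell\,\sigma(h_{\ell-1})+\gamma\sqrt\tau\,\xi_\ell,\qquad \ell=1,\dots,L.
\end{aligned}
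\tag{1}
$$
Here $\zeta,\xi_0,\dots,\xi_L$ are independent standard Gaussian vectors, $A\ge1$, and $0<\gamma\le1$. The trainable parameters are the unconstrained matrices $W_1,\dots,W_L\in\mathbb R^{N\times N}$. The output is the first coordinate of $h_L$.

The embedding $(V,b)$ is frozen. Its first row reads the last cell: $V_1=Ae_n^\top$ and $b_1=0$. Every other row is drawn independently and is supported on a uniformly random set of six cells. Its six entries and its bias are independent and uniform on $[-M,M]$, where $M\ge A$.

**Objective.** We use the sigmoid loss $\psi_y(h)=1/(1+e^{y h^{(1)}})$, where $h^{(1)}$ is the first coordinate. Let $\mathcal L_t(W)$ be the expectation of $\psi_y(h_L)$ on input $p^t$.

This quantity is a classification error. Draw all the noise once and treat it as biases, then threshold the output at an independent standard logistic variable. The result is a deterministic network whose expected error on stage $t$ is $\mathcal L_t(W)$.

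Write $|\cdot|$ for Euclidean and Frobenius norms. For $0<\rho\le1$, the objective is
$$
J(W)=\mathcal L_{\rm mix}(W)+\frac\rho2\|W\|^2,\qquad
\mathcal L_{\rm mix}=\sum_{t=0}^s w_t\mathcal L_t,\qquad
\|W\|^2=\tau\sum_{\ell=1}^L|W_\ell|^2.
$$
Gradients in $W$ refer to the inner product of $\|\cdot\|$, so they are $L$ times the Euclidean gradients. We call $W$ **near-stationary** if
$$J(W)\le2\qquad\text{and}\qquad\|\nabla J(W)\|\le1/L.$$
Since $J(0)\le1$, the first condition holds along any descent from zero.

**Theorem 1 (Stationarity equalizes the stages).** Let $\varepsilon,w\in(0,1)$. There are $A,M,N,\gamma,\rho,L_0$, depending only on $n,s,w,\varepsilon$, with
$$A,\ M,\ N,\ 1/\gamma,\ 1/\rho,\ L_0\le\operatorname{poly}(n,s,1/w,1/\varepsilon),$$
such that the following holds for every $L\ge L_0$, every local computation and all mixture weights. With probability at least $1-\varepsilon$ over $(V,b)$, every near-stationary $W$ satisfies
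$$\sum_{t:\ \min(w_{t-1},w_t)\ge w}\big|\mathcal L_t(W)-\mathcal L_{t-1}(W)\big|\le\varepsilon.$$
In particular, if every $w_t\ge w$, then
$$\big|\mathcal L_0(W)-\mathcal L_{\rm mix}(W)\big|\le\varepsilon.$$

The proof, in Appendix B, considers inserting an extra block before the first one. There is a direction for its weights that moves a little probability from stage $t-1$ to stage $t$ and barely affects the other stages. The derivative of the loss in this direction is approximately $\mathcal L_t-\mathcal L_{t-1}$, whatever the rest of the network computes.

Stationarity does not directly control this derivative. The extra block is absent, and the existing first block could have a large loss gradient balanced by weight decay. We exclude this using a quantity that is approximately conserved across layers. The noise keeps the error terms polynomial, even when the network's Lipschitz constant is exponential.

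**Training algorithm.** Start from $W=0$. For one example and one noisy forward pass, define
$$\widehat G_\ell=\frac{\psi_y(h_L)}{\gamma\sqrt\tau}\,\xi_\ell\,\sigma(h_{\ell-1})^\top. \tag{2}$$
This is the likelihood-ratio estimator of $\nabla\mathcal L_{\rm mix}$ (Williams, 1992). At each of $T$ steps, average (2) over $B$ fresh examples and update $W\leftarrow W-\eta(\widehat G+\rho W)$. Return a uniformly random one of the iterates numbered $0,\dots,T-1$.

**Theorem 2 (Learning from one mixture).** Consider a local computation with $p^s_n\in\{\pm1\}$, and let $e_\star=\Pr[p^s_n\ne y]$. Let $0<\varepsilon\le1/4$, and set
$$w_s=1-\varepsilon,\qquad w_0=\dots=w_{s-1}=\varepsilon/s.$$
Use the network of Theorem 1 with $w=\varepsilon/s$ and $L=L_0$.

- With probability at least $1-\varepsilon$ over $(V,b)$, every near-stationary $W$ with $J(W)\le J(0)+\varepsilon$ has $\mathcal L_0(W)\le e_\star+4\varepsilon$.
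- There are $1/\eta,T,B\le\operatorname{poly}(n,s,1/\varepsilon)$, independent of the computation, for which the algorithm returns $W$ with $\mathcal L_0(W)\le e_\star+4\varepsilon$ with probability at least $1-3\varepsilon$.

The number of samples and real arithmetic operations is polynomial. In Example 1, the trained network sees only $x$ and is, up to $4\varepsilon$, at least as accurate as the circuit.

**Remark 1.** With noiseless labels, the untrained network already has training loss at most $2\varepsilon$, because it copies the answer whenever it is visible. In both examples its error on stage $0$ is exactly $1/2$. Theorem 2 shows that this copying solution cannot be the end of training.

**Remark 2.** The proof also covers population gradient descent, and any unbiased estimator with polynomially bounded variance. Backpropagation through (1) is unbiased, but we do not bound its variance. For exactly uniform mixture weights, Theorem 1 applies, but we do not prove that the training loss becomes small.

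## 4 Curricula, Mixtures and Positive Distribution Shift

Theorem 1 needs positive weight only on the two stages being compared. It therefore also applies to curricula in which consecutive stages overlap, in the spirit of the removal smoothing of Deng et al. (2024).

**Corollary 1 (Curriculum).** Take a computation and $\varepsilon$ as in Theorem 2, and use Theorem 1 with both $w$ and the accuracy set to $\varepsilon/s$. Starting from zero, run phases $t=s,\dots,1$. Phase $t$ puts weight $1-\varepsilon/s$ on stage $t$ and $\varepsilon/s$ on stage $t-1$. Suppose each phase ends with gradient norm at most $1/L$ and with its objective no larger than at its start. With probability at least $1-\varepsilon$ over the embedding, the final network has $\mathcal L_0\le e_\star+3\varepsilon$.

For this architecture, a curriculum and a single mixture thus both suffice for every circuit.

In Example 1, a different learner could recover the circuit by regressing each hint on earlier ones. The next result shows that our mechanism does not rely on this.

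**Corollary 2 (No demonstrated steps).** In Example 2, let $x$ be uniform and let $y$ be $v_n$, flipped independently with probability $e_\star<1/2$. Under the mixture of Theorem 2, the distribution of the training inputs depends only on $d,s,\varepsilon$. The algorithm nevertheless attains $\mathcal L_0\le e_\star+4\varepsilon$ in polynomial time, with probability at least $1-3\varepsilon$.

Here a training input is a uniformly random $d$-bit string at a random offset. All information about the circuit is in the labels.

Intermediate stages are essential to this result. If the mixture contains only stages $0$ and $s$, the stage-$s$ examples, including their labels, have a target-independent distribution. Every nonempty parity can be placed on the last wire with $s=d^2$ steps. The problem then contains learning parities from uniform examples, which is hard for statistical query algorithms (Kearns, 1998).

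## 5 Discussion

A hint computed from the input cannot help a Bayes-optimal predictor, although it can greatly help a computationally bounded one. Theorem 1 shows that near-stationary points share this property of the Bayes predictor, as long as the training mixture connects hinted and unhinted inputs through recognizable local moves. Neither global optimality nor a particular training trajectory is needed.

Several questions remain. Our polynomial bounds have large exponents, and we do not know whether the noise or the frozen embedding can be removed. The guarantee is distributional, so it is compatible with the out-of-distribution degradation reported by Tsilivis et al. (2026). It also leaves open when internalization finds a network much shallower than the original computation.

## A Related Work

**Internalization.** Tsilivis et al. (2026) and Huang et al. (2026a) analyze parity curricula in simplified transformers. Their models are shallower than ours and recover the target more accurately. We treat all circuits, mixtures as well as curricula, and all near-stationary points. Zhou and Lu (2026) study internalization in looped transformers at the level of representation.

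**Learning arbitrary circuits.** Wies et al. (2023) and Malach (2024) obtain universality by supervising intermediate steps and generating them at test time. Daniely (2026) learns circuits with residual networks by supplying gate values as labels and training layer by layer. Our loss contains no intermediate labels, and in Corollary 2 the data contain no input-output pairs for a gate. Medvedev et al. (2026) learn all circuits by encoding the target in the input distribution and decoding it with a specially built network. The input distribution in Corollary 2 is independent of the target.

**Mixtures of difficulties.** Wang et al. (2025) and Huang et al. (2026b) analyze mixtures of easy and hard instances for particular reasoning tasks. The benefit of starting from every stage of a good trajectory is familiar in reinforcement learning (Kakade and Langford, 2002; Bagnell et al., 2003). There the decomposition into steps is part of the model.

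**Techniques.** Conservation of a Hamiltonian across depth comes from optimal control. It appears for regularized continuous-depth networks in Owhadi (2020) and Jacot and Kaiser (2024). We prove a version for finite depth, noisy layers and approximate stationarity. Our derivative estimates adapt classical change-of-measure and Bochner arguments (Bismut, 1984; Bakry and Émery, 1985). Dividing a flux by a density to obtain a velocity goes back to Moser (1965) and underlies flow matching (Lipman et al., 2023). Lemma 4 is a ridgelet and random-feature argument (Murata, 1996; Rahimi and Recht, 2008).

## B Analysis

Throughout, $C,c>0$ are absolute constants that may change between occurrences.

### B.1 The gradient at the input

Set $R=\|W\|$ and $f_\ell(h)=W_\ell\sigma(h)$. Define
$$P_\ell\chi(h)=\mathbb E\,\chi\big(h+\tau f_\ell(h)+\gamma\sqrt\tau\,\xi\big),\qquad \varphi_L=\psi_y,\qquad \varphi_{\ell-1}=P_\ell\varphi_\ell.$$
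Thus $\varphi_\ell(h)\in[0,1]$ is the expected loss when layer $\ell$ has state $h$. We suppress its dependence on $y$.

**Lemma 1 (Polynomial smoothness).** For $k\le6$, every $\ell$ and every unit vector $e$,
$$\sup_h|\partial_e^k\varphi_\ell(h)|\le C(1+R/\gamma)^k.$$

*Proof.* Let $(h_j)_{j\ge\ell}$ be the chain started at $h$. Start another chain at $h+\lambda e$ and subtract $\lambda e$ from all its states. The resulting chain starts at $h$ and has drifts $f_j(\cdot+\lambda e)$. Comparing Gaussian transition densities gives
$$\varphi_\ell(h+\lambda e)=\mathbb E\big[\psi_y(h_L+\lambda e)Z(\lambda)\big],$$
where
$$\log Z=\sum_{j>\ell}\Big(a_j\cdot\xi_j-\tfrac12|a_j|^2\Big),\qquad
a_j(\lambda)=\frac{\sqrt\tau}{\gamma}\big(f_j(h_{j-1}+\lambda e)-f_j(h_{j-1})\big).$$
We have $a_j(0)=0$. For $1\le k\le6$, the vector with entries $\sigma^{(k)}(\cdot)e_i^k$ has norm at most $C$. Hence $\sum_j|a_j^{(k)}(0)|^2\le CR^2/\gamma^2$ on every path.

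It follows that the martingale $\sum_j a_j^{(k)}(0)\cdot\xi_j$ is sub-Gaussian with variance parameter $CR^2/\gamma^2$. The $k$th derivative of $\sum_j|a_j|^2$ at zero vanishes for $k=1$, and is at most $CR^2/\gamma^2$ in absolute value for $k\ge2$. So $(\log Z)^{(k)}(0)$ has $L^6$ norm at most $C(1+R/\gamma)^k$.

Since $Z(0)=1$, the chain rule and Hölder's inequality give $\mathbb E|Z^{(k)}(0)|\le C(1+R/\gamma)^k$. The derivatives of $\psi_y$ are bounded, so Leibniz's rule finishes the proof. Differentiation under the expectation is valid because the $a_j$ and their derivatives are bounded. ∎

By polarization, the same bound holds for mixed partial derivatives. With expectations over the training mixture and the noise, define for $0\le\ell\le L$
$$G_\ell=\mathbb E\big[\nabla\varphi_\ell(h_\ell)\,\sigma(h_\ell)^\top\big],\qquad
\nu_\ell=\frac{\gamma^2}{2}\,\mathbb E\big[\Delta\varphi_\ell(h_\ell)\big].$$
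The matrix $G_0$ is the gradient for an extra block inserted at the input. In the next lemma, $K$ denotes quantities bounded by $(CN/(\gamma\rho))^C$. They do not depend on $L$, the embedding or the data.

**Lemma 2 (An extra first block does not help).** Every near-stationary $W$ satisfies
$$|G_0|^2\le C\sqrt N\,\rho^{1/4}+K/\sqrt L.$$

*Proof.* Since $J(W)\le2$, we have $R\le2/\sqrt\rho$. Lemma 1 gives $\|\varphi_\ell\|_{C^6}\le K$.

*Stationarity of each block.* The $\ell$th component of $\nabla\mathcal L_{\rm mix}$ is
$$\bar G_\ell=\mathbb E\big[\nabla\varphi_\ell(h_\ell)\,\sigma(h_{\ell-1})^\top\big].$$
The condition $\|\nabla J\|\le\tau$ implies $|\bar G_\ell+\rho W_\ell|\le\sqrt\tau$ for every $\ell\ge1$. As $|\bar G_\ell|\le K$, we obtain $|W_\ell|\le K$. Therefore $\mathbb E|h_\ell-h_{\ell-1}|\le K\sqrt\tau$ and $|G_\ell-\bar G_\ell|\le K\sqrt\tau$. Hence
$$|G_\ell+\rho W_\ell|\le K\sqrt\tau. \tag{3}$$

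*Expansion of one layer.* Let $\mathcal A_\ell=f_\ell\cdot\nabla+\frac{\gamma^2}{2}\Delta$. For $k\le2$,
$$\|P_\ell\chi-\chi-\tau\mathcal A_\ell\chi\|_{C^k}\le K\tau^2\|\chi\|_{C^{k+4}}. \tag{4}$$
To see this, consider $r\mapsto\mathbb E\chi(h+rf_\ell(h)+\gamma\sqrt r\,\xi)$. Each derivative in $r$ applies $f_\ell(h)\cdot\nabla+\frac{\gamma^2}2\Delta$ to $\chi$, with the vector $f_\ell(h)$ held constant. Apply Taylor's formula on $[0,\tau]$ with a second-order integral remainder, and differentiate the remainder $k$ times in $h$.

*A conserved quantity.* Let $D$ be a differential operator of order at most two whose coefficients have $C^4$ norm at most $K$. By (4),
$$
\begin{aligned}
\mathbb E[D\varphi_\ell(h_\ell)]-\mathbb E[D\varphi_{\ell-1}(h_{\ell-1})]
&=\mathbb E[(P_\ell D-DP_\ell)\varphi_\ell(h_{\ell-1})]\\
&=\tau\,\mathbb E[(\mathcal A_\ell D-D\mathcal A_\ell)\varphi_\ell(h_{\ell-1})]+O(K\tau^2).
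\end{aligned}
$$
Taking $D=\sigma(h^{(j)})\partial_i$ gives $|G_\ell-G_{\ell-1}|\le K\tau$. Taking $D=\mathcal A_\ell$ makes the commutator vanish, so
$$\langle W_\ell,G_\ell-G_{\ell-1}\rangle+\nu_\ell-\nu_{\ell-1}=O(K\tau^2).$$
Multiply by $\rho$ and substitute $\rho W_\ell=-\frac12(G_\ell+G_{\ell-1})+O(K\sqrt\tau)$, which follows from (3). We find that
$$H_\ell=\tfrac12|G_\ell|^2-\rho\nu_\ell$$
changes by at most $K\tau^{3/2}$ per layer. Thus $|H_\ell-H_0|\le K\sqrt\tau$ for every $\ell$.

By (3), $\frac\tau2\sum_{\ell\ge1}|G_\ell|^2\le\rho^2R^2+K\tau\le4\rho+K\tau$. Averaging $H_\ell$ over $\ell\ge1$ therefore yields
$$\tfrac12|G_0|^2\le4\rho+\rho|\nu_0|+\rho\,\tau\sum_{\ell\ge1}|\nu_\ell|+K\sqrt\tau. \tag{5}$$

*The noise terms.* Gaussian integration by parts in $\xi_0$ gives
$$|\nu_0|=\tfrac12\big|\mathbb E[\varphi_0(h_0)(|\xi_0|^2-N)]\big|\le\sqrt N.$$
For the other layers, the pointwise bound of Lemma 1 is too weak, and we need a better bound on average. Direct differentiation gives
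$$\mathcal A_\ell|\nabla\chi|^2-2\nabla\chi\cdot\nabla\mathcal A_\ell\chi
=\gamma^2|\nabla^2\chi|^2-2\nabla\chi^\top(\nabla f_\ell)\nabla\chi.$$
Apply (4) to $|\nabla\varphi_\ell|^2$ with $k=0$, and to $\varphi_\ell$ with $k=1$. This shows that
$$
\begin{aligned}
&\mathbb E|\nabla\varphi_\ell(h_\ell)|^2-\mathbb E|\nabla\varphi_{\ell-1}(h_{\ell-1})|^2\\
&\qquad=\tau\,\mathbb E\Big[\big(\gamma^2|\nabla^2\varphi_\ell|^2-2\nabla\varphi_\ell^\top(\nabla f_\ell)\nabla\varphi_\ell\big)(h_{\ell-1})\Big]+O(K\tau^2).
\end{aligned}
$$
Let $\Gamma=C(1+R/\gamma)$ bound all the $|\nabla\varphi_\ell|$. We have $|\nabla f_\ell|\le|W_\ell|$ and $\tau\sum_\ell|W_\ell|\le R$. Summing over the layers gives
$$\gamma^2\tau\sum_{\ell\ge1}\mathbb E|\nabla^2\varphi_\ell(h_{\ell-1})|^2\le\Gamma^2(1+2R)+K\tau.$$
By (4), $\nu_\ell=\frac{\gamma^2}2\mathbb E[\Delta\varphi_\ell(h_{\ell-1})]+O(K\tau)$. Using $|\Delta\chi|\le\sqrt N|\nabla^2\chi|$, Cauchy–Schwarz and $\gamma\Gamma\le C(1+R)$, we obtain
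$$\tau\sum_{\ell\ge1}|\nu_\ell|\le C\sqrt N(1+R)^{3/2}+K\sqrt\tau\le C\sqrt N\rho^{-3/4}+K\sqrt\tau.$$
Substituting into (5) proves the lemma. ∎

### B.2 Moving probability between consecutive stages

Write $\mathbb E_r$ for expectation over a run and $u=Ap^r+\zeta$, and let $\mathbb E_{\rm mix}=\sum_rw_r\mathbb E_r$.

**Lemma 3 (Local transport).** Suppose $w_{t-1},w_t\ge w$, and let $I=I_t$. There is a smooth field $F:\mathbb R^I\to\mathbb R^I$, supported in $[-2A,2A]^6$, with $\|F\|_{C^{10}}\le(Ce^{A^2}/w)^C$ and the following property. For all $C^1$ functions $k_{+1},k_{-1}:\mathbb R^n\to[0,1]$ with bounded gradients,
$$\Big|\mathbb E_{\rm mix}\big[F(u_I)\cdot\nabla_Ik_y(u)\big]-\big(\mathbb E_tk_y(u)-\mathbb E_{t-1}k_y(u)\big)\Big|\le\frac Cw e^{-cA^2}.$$

*Proof.* For $q\in\mathbb R^I$, let $\mu_q$ be the Gaussian density with mean $Aq$ and identity covariance. For each possible move $e=(\pi,\pi')$ at step $t$, define
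$$\Phi_e=A(\pi'-\pi)\int_0^1\mu_{(1-\lambda)\pi+\lambda\pi'}\,d\lambda,\qquad
m_e=w_{t-1}\mu_\pi+w_t\mu_{\pi'}.$$
Then $\operatorname{div}\Phi_e=\mu_\pi-\mu_{\pi'}$ and $\|\Phi_e\|_1\le CA$.

Fix a smooth $[0,1]$-valued function $\Theta_e$ that equals one within distance $1/40$ of the segment $[\pi,\pi']$ and vanishes beyond distance $1/20$. There are at most $3^{12}$ possible segments, so its derivatives of order at most ten are bounded by an absolute constant. Put $\theta_e=\Theta_e(\cdot/A)$ and
$$F=\sum_eF_e,\qquad F_e=\theta_e\Phi_e/m_e.$$
On the support of $\theta_e$ we have $m_e\ge cw\exp(-9A^2/2)$. The quotient rule gives the stated bound on $\|F\|_{C^{10}}$.

Now fix a run, the noise outside $I$, and a move $e$. At each stage, regard $k_y$ as a function $k$ of $u_I$. We divide the contributions of $F_e$ into two cases.

*The run makes move $e$, and the stage is $t-1$ or $t$.* These two stages agree outside $I$, so they define the same $k$. Their combined contribution is
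$$\int\theta_e\Phi_e\cdot\nabla k=\int k(\mu_{\pi'}-\mu_\pi)+\int k\operatorname{div}\big((1-\theta_e)\Phi_e\big).$$
The first term on the right is the desired difference. Every Gaussian appearing in the second term is centered on the segment $A[\pi,\pi']$. That term is therefore at most $CA\Pr[|\zeta_I|\ge A/40]\le C\exp(-cA^2)$ in absolute value.

*All other cases.* Let $q=p^r_I$ be the pattern at the stage in question. By recognizability, $q$ is not a blend of $\pi$ and $\pi'$. All entries are integers and $|\pi_j-\pi'_j|\le1$. Hence each product $(q_j-\pi_j)(q_j-\pi'_j)$ is nonnegative, and at least one is positive. This gives
$$\langle q-\pi,q-\pi'\rangle\ge1.$$

Consider the affine function $X\mapsto|X-q|^2-|X-\pi|^2$. It is at least one at $\pi$. At the midpoint of the segment it equals the inner product above. It is thus at least one on the half-segment between these points. Its gradient has norm at most $4\sqrt6<10$, so it is at least $1/2$ within distance $1/20$ of that half-segment. The same argument applies to the other half, with $\pi'$ in place of $\pi$. Consequently,
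$$\mu_q/m_e\le w^{-1}\exp(-A^2/4)\qquad\text{on the support of }\theta_e.$$
Also $|\nabla\log(\mu_q/m_e)|\le CA$, since this gradient is a convex combination of $A(q-\pi)$ and $A(q-\pi')$. Integrating by parts,
$$\Big|\int\mu_qF_e\cdot\nabla k\Big|\le\Big\|\operatorname{div}\Big(\theta_e\Phi_e\frac{\mu_q}{m_e}\Big)\Big\|_1\le\frac{CA^2}{w}\exp(-A^2/4).$$

Sum over the moves, weight the stages by $w_r$, and average over the run and the remaining noise. ∎

### B.3 Realizing the transport with one block

**Lemma 4 (Random features).** Let $I\subseteq[n]$ have size six. Let $F$ be a smooth real function of $u_I$, supported in $[-2A,2A]^6$. Suppose $\Lambda\ge CA^8\|F\|_{C^{10}}$ and $N\ge2$, and set $Q=n^6(2M)^7\Lambda$. There is a vector $\alpha=\alpha(V,b)$ with $|\alpha|\le2Q/\sqrt N$ such that
$$\widetilde F(u)=\alpha\cdot\sigma(Vu+b+\gamma\xi_0)$$
satisfies, for every fixed $u$,
$$\mathbb E_{V,b,\xi_0}\Big[|\widetilde F-F|(u)+|\nabla(\widetilde F-F)|(u)\Big]\le C\Big(\frac\Lambda M+\frac{QM}{\sqrt N}+\gamma QM\Big). \tag{6}$$

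*Proof.* Write $F(v)=\int\widehat F(\omega)e^{i\omega\cdot v}d\omega$. The function $\widehat F$ and its derivatives of order at most two are bounded by $CA^8\|F\|_{C^{10}}(1+|\omega|)^{-10}$.

Fix a smooth function $\vartheta$ supported in $(1,2)$ with integral one. Let
$$\kappa(\lambda)=\int\sigma'(r)e^{-i\lambda r}dr=\frac{\pi\lambda}{\sinh(\pi\lambda/2)},$$
which is positive on $[1,2]$. For $a\in\mathbb R^6$ and $\beta\in\mathbb R$, define
$$S(a,\beta)=\int\frac{\vartheta(\lambda)\lambda^6}{\kappa(\lambda)}\widehat F(\lambda a)e^{-i\lambda\beta}d\lambda,\qquad
\Omega=-\operatorname{Re}\,\partial_\beta S.$$
Two integrations by parts in $\lambda$ give
$$|\Omega(a,\beta)|\le\Lambda(1+|a|)^{-8}(1+|\beta|)^{-2}. \tag{7}$$
By Fubini's theorem,
$$\int\sigma'(a\cdot v+\beta)S(a,\beta)\,d\beta=\int\vartheta(\lambda)\lambda^6\widehat F(\lambda a)e^{i\lambda a\cdot v}d\lambda.$$
The right side integrates over $a$ to $F(v)$. Integrating the left side by parts in $\beta$ and taking real parts, we obtain
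$$F(v)=\iint\Omega(a,\beta)\,\sigma(a\cdot v+\beta)\,d\beta\,da.$$
By (7), restricting this integral to $[-M,M]^7$ changes its value and gradient by at most $C\Lambda/M$.

Set $\alpha_1=0$. For $j\ge2$, set
$$\alpha_j=\frac{\binom n6(2M)^7}{N-1}\,\mathbf 1\{\text{row }j\text{ has support }I\}\,\Omega(V_{j,I},b_j).$$
Then $|\alpha_j|\le Q/(N-1)$, which gives the bound on $|\alpha|$.

When $\gamma=0$, the function $\widetilde F$ is an average of $N-1$ independent unbiased estimates of the restricted integral. Each is bounded by $Q$ and has gradient bounded by $CQM$. Their variance accounts for the second term in (6). Since $\sigma'$ and $\sigma''$ are bounded, adding $\gamma\xi_0$ changes the value and gradient by at most $C\gamma QM$ in expectation. ∎

### B.4 Proofs of the main results

*Proof of Theorem 1.* Fix $t$ with $w_{t-1},w_t\ge w$. Let $F$ be the field of Lemma 3, viewed as a field on $\mathbb R^n$ whose components outside $I$ vanish. Apply Lemma 4 to its six components, with a common bound $\Lambda=(Ce^{A^2}/w)^C$.

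Place the six coefficient vectors in rows $I$ of an otherwise zero matrix $Y\in\mathbb R^{n\times N}$. Then $\widetilde F=Y\sigma(h_0)$ approximates $F$. The entries of $V$ are bounded by $M$, so $|VY|\le12MQ$.

For fixed $\xi_0$, let $k_y(u)=\varphi_0(Vu+b+\gamma\xi_0)$. The chain rule gives
$$\langle VY,G_0\rangle=\mathbb E_{\xi_0}\mathbb E_{\rm mix}\big[\widetilde F\cdot\nabla k_y\big],$$
and by definition $\mathcal L_r=\mathbb E_{\xi_0}\mathbb E_rk_y$.

We now replace $\widetilde F$ by $F$. Since $0\le k_y\le1$, Gaussian integration by parts in $\zeta$ bounds the resulting error by
$$\mathcal E_t=\mathbb E_{\xi_0}\mathbb E_{\rm mix}\big|\zeta\cdot(\widetilde F-F)-\operatorname{div}(\widetilde F-F)\big|.$$
This quantity depends on the embedding, but not on $W$, $\rho$ or $L$. Lemma 3 therefore shows that, for all $W$ simultaneously,
$$|\mathcal L_t(W)-\mathcal L_{t-1}(W)|\le12MQ\,|G_0|+\mathcal E_t+\frac Cw e^{-cA^2}. \tag{8}$$
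By Fubini's theorem and (6),
$$\mathbb E_{V,b}\,\mathcal E_t\le\frac{C\Lambda}{M}+\frac{CQM}{\sqrt N}+C\gamma QM. \tag{9}$$

Let $\delta=\varepsilon^2/(9s)$, and choose the parameters in the following order.

1. Choose $A$ so that the last term of (8) is at most $\delta$ and $3e^{-A^2/2}\le\varepsilon$. We can take $A^2=C\log(2s/(w\varepsilon))$, so $\Lambda$ is polynomial.
2. Choose $M\ge A$, then $N$, then $\gamma$, so that each term of (9) is at most $\delta$.
3. Choose $\rho$, then $L_0$, so that Lemma 2 gives $12MQ|G_0|\le\delta$ whenever $L\ge L_0$.

Each choice is polynomially bounded in terms of $n$, $1/\delta$, $\Lambda$ and the earlier choices.

Summing over the relevant $t$ gives $\mathbb E\sum_t\mathcal E_t\le\varepsilon^2/3$. By Markov's inequality, $\sum_t\mathcal E_t\le\varepsilon/3$ with probability at least $1-\varepsilon$. On this event, the sum of the right sides of (8) is at most $\varepsilon/3+2s\delta\le\varepsilon$ at every near-stationary point.

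If every $w_t\ge w$, then every $\mathcal L_t$ is within $\varepsilon$ of $\mathcal L_0$, and so is their weighted average. ∎

*Proof of Theorem 2.* At $W=0$, the output on stage $s$ is $A^2p^s_n$ plus a centered Gaussian of variance $A^2+2\gamma^2$. When $y=p^s_n$, the inequality $\psi_y(h)\le e^{-yh^{(1)}}$ bounds the expected loss by $e^{-A^2/2+\gamma^2}\le\varepsilon$. Hence
$$\mathcal L_s(0)\le e_\star+\varepsilon,\qquad J(0)\le e_\star+2\varepsilon. \tag{10}$$
On the event of Theorem 1, every $W$ in the first claim satisfies
$$\mathcal L_0(W)\le J(W)+\varepsilon\le e_\star+4\varepsilon.$$

For the second claim, consider the joint density of $(h_1,\dots,h_L)$ given $h_0$. Along a direction $U$ with $\|U\|=1$, the first two derivatives of its logarithm are
$$\frac{\sqrt\tau}\gamma\sum_\ell\xi_\ell\cdot U_\ell\sigma(h_{\ell-1})
\qquad\text{and}\qquad
-\frac\tau{\gamma^2}\sum_\ell|U_\ell\sigma(h_{\ell-1})|^2.$$
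The first expression shows that (2) is unbiased, and it has second moment at most $N/\gamma^2$. The second is at most $N/\gamma^2$ in absolute value. Since the loss lies in $[0,1]$, the gradient of $J$ is globally $(3N/\gamma^2)$-Lipschitz. Directly from (2), a single example has $\mathbb E\|\widehat G\|^2\le LN^2/\gamma^2$.

Take
$$\eta=\frac{\gamma^2}{3N},\qquad T=\Big\lceil\frac{4L^2}{\eta\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac{TLN^2}{\gamma^2\varepsilon^2}\Big\rceil.$$
Let $W^{(k)}$ be the iterates, and let $E_k$ be the error of the minibatch gradient at step $k$. Smoothness gives
$$J(W^{(k+1)})\le J(W^{(k)})-\frac\eta2\|\nabla J(W^{(k)})\|^2+\frac\eta2\|E_k\|^2.$$
The sum $\frac\eta2\sum_{k<T}\|E_k\|^2$ has expectation at most $\varepsilon^2$. It is therefore at most $\varepsilon$ with probability at least $1-\varepsilon$. On this event, every iterate has $J\le J(0)+\varepsilon\le2$, and
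$$\sum_{k<T}\|\nabla J(W^{(k)})\|^2\le4/\eta.$$
At most $4L^2/\eta\le\varepsilon T$ of these iterates can fail to be near-stationary. A union bound over the embedding, the minibatches and the returned index completes the proof. ∎

*Proof of Corollary 1.* By a union bound, Theorem 1 holds for all $s$ mixtures with probability at least $1-\varepsilon$. Let $a_t$ be the value of $\mathcal L_t+\frac\rho2\|W\|^2$ at the start of phase $t$, and let $a_0$ be the corresponding value at the end of training. As in (10), $a_s\le e_\star+\varepsilon$.

We show by downward induction that $a_t\le e_\star+\varepsilon+2\varepsilon(s-t)/s$. Phase $t$ starts with objective at most $a_t+\varepsilon/s\le2$, so it ends at a near-stationary point with no larger objective. There $\mathcal L_{t-1}$ and $\mathcal L_t$ differ by at most $\varepsilon/s$. Hence $a_{t-1}\le a_t+2\varepsilon/s$, which completes the induction. Finally, $\mathcal L_0\le a_0\le e_\star+3\varepsilon$. ∎

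*Proof of Corollary 2.* Each map $(v_t,\dots,v_{t+d-1})\mapsto(v_{t+1},\dots,v_{t+d})$ is a bijection of $\{\pm1\}^d$. The visible part of every $p^t$ is therefore uniform, whatever the gates are. The error bound is Theorem 2. ∎
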